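\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\trans}{\mathcal T}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Uniform Approximation by Fully CNN]{On Uniform Approximation by Deep Fully Convolutional Networks: Depth Replaces Neither Kernel Size nor Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study deep fully convolutional networks whose layers sum their channels into a single image. Two channels and kernel size two are known to suffice for approximating every shift equivariant mapping in $L^p$. We show that in the uniform norm, unlimited depth gives the same worst-case error as one layer, up to a logarithmic factor. First, whatever the channel number and activation, uniform universality requires a kernel that covers the whole image. An explicit Lipschitz mapping stays at distance at least $1/24$ from all networks with smaller kernels. Second, for mappings of smoothness $s$ on $N\ge2$ pixels, ReLU networks with $r$ channels and arbitrary depth have worst-case error at least $c(r\log r)^{-s/N}$, while one layer attains $Cr^{-s/N}$ for $s<(N+3)/2$. Both results extend to local targets whose window divides the image size.
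\end{abstract}
\maketitle

\section{Introduction}

Fully convolutional neural networks (FCNN) \cite{long} turn an image into an image of the same size by repeated convolution and activation. Their design rests on an exchange: each layer is kept small, and expressive power is recovered by stacking many layers. Li, Lin and Shen \cite{lls} justified this exchange for a particularly economical architecture, in which a layer computes $r$ channels and adds them up, so that one number per pixel is passed on. They proved that kernel size $2$, with two channels or with one channel and a skip connection, is enough to approximate every shift equivariant mapping in $L^p$ for $p<\infty$.

An $L^p$ estimate allows large errors on a small set of images. In this paper, we ask how much kernel size and how many channels depth can replace if the network has to be accurate on \emph{every} image.

The usual obstructions to uniform approximation do not decide this question. Flows are injective, but the discrete layers are not. A layer with enough channels approximates any continuous function of its window, so it can fold the input space in complicated ways. The receptive field covers the image after finitely many layers. Parameter counting gives nothing either, since the depth is unbounded.

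We find that in the worst case depth replaces neither resource. The reason is topological. Suppose that the target lays one region of the input space on top of another. Then a uniform approximant has to do the same, and it cannot do so gradually: one of its layers performs the whole identification. By choosing the regions well, we force this layer to have a large kernel or many channels.

In summary, we obtain the following. First, an explicit gain control filter with $q$ taps cannot be approximated by any stack of layers with shorter kernels, provided that $q$ divides the side length of the image. In particular, uniform universality holds only with full-size kernels, for which one layer is already universal. Second, we prove a lower bound in terms of the channel number that holds at every depth. Finally, this bound is sharp up to a logarithm, and the matching upper bound is attained by a single layer.

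\section{Formulation and main results}

Let $\X=\R^{n_1\times\cdots\times n_d}$ and $\bm n=(n_1,\dots,n_d)$. Multi-indices start at $\bm 0$ and are read modulo $\bm n$, and sizes are compared componentwise. We write $|x|$ for the largest absolute entry of $x$, $B(x,\rho)$ for the corresponding closed ball, and $\|F\|_{C(Q)}=\max_{x\in Q}|F(x)|$. Throughout, $K=B(0,1)\subset\X$. The shifts are $[\trans_{\bm k}x]_{\bm i}=x_{\bm i+\bm k}$, and a mapping is \emph{shift equivariant} if it commutes with them.

A kernel $\bm w$ of size $\bm\ell$, where $\bm1\le\bm\ell\le\bm n$, acts by $[\bm w*x]_{\bm i}=\sum_{\bm0\le\bm j\le\bm\ell-\bm1}\bm w_{\bm j}x_{\bm i+\bm j}$. Following \cite{lls}, the layers with $r$ channels are
\[
\Fcal_{r,\bm\ell}=\Big\{\sum_{i=1}^r v_i\,\sigma(\bm w_i*\cdot+b_i\bm1):\ \bm w_i\text{ of size }\bm\ell,\ v_i,b_i\in\R\Big\}.
\]
Here $\sigma$ is the ReLU unless stated otherwise. Our hypothesis space is
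\[
\Ncal_{r,\bm\ell}=\big\{L_M\circ\cdots\circ L_1:\ M\ge1,\ L_j\in\Fcal_{r,\bm\ell}\cup(\id+\Fcal_{r,\bm\ell})\big\},
\]
and $\Ncal_{\infty,\bm\ell}=\bigcup_r\Ncal_{r,\bm\ell}$. It contains the families $\mathbf{eqCNN}_{r,\bm\ell}$ and $\mathbf{eqresCNN}_{r,\bm\ell}$ of \cite{lls}. Neither the depth nor the weights are bounded.

\begin{definition}[Window]
Let $\bm1\le\bm q\le\bm n$ and $N=q_1\cdots q_d$. A mapping has window $\bm q$ if, for some continuous $h:\R^N\to\R$, it is the mapping $F_h$ given by
\[
[F_h(x)]_{\bm i}=h\big((x_{\bm i+\bm j})_{\bm0\le\bm j\le\bm q-\bm1}\big).
\]
\end{definition}

Every layer above has window $\bm\ell$, for any continuous activation. The mappings with window $\bm n$ are exactly the continuous shift equivariant ones.

Fix $\bm q$ and an integer $s\ge1$. Let $\Hcal^s$ be the set of $h\in W^{s,\infty}(\R^N)$ whose derivatives of order $0,\dots,s$ are bounded by $1$. The worst-case error at unlimited depth is
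\[
E(r,\bm\ell)=\sup_{h\in\Hcal^s}\ \inf_{\Phi\in\Ncal_{r,\bm\ell}}\|F_h-\Phi\|_{C(K)}.
\]

\begin{theorem}[Uniform Approximation by Deep FCNN]\label{thm:main}
Suppose that $q_\nu$ divides $n_\nu$ for each $\nu$, and that $N=q_1\cdots q_d\ge2$. There are $c,C>0$, depending only on $\bm q$ and $s$, for which the following hold.
\begin{enumerate}
\item Suppose that $\ell_\nu<q_\nu$ for some $\nu$. Let $\bm e_\nu$ be the $\nu$-th unit multi-index and
\[
[F^*(x)]_{\bm i}=\Big(1-\max_{0\le j<q_\nu}|x_{\bm i+j\bm e_\nu}|\Big)\,x_{\bm i}.
\]
Then $\|F^*-\Phi\|_{C(K)}\ge1/24$ for every finite composition $\Phi$ of mappings with window $\bm\ell$. Moreover, $E(r,\bm\ell)\ge c$ for all $r$.
\item For all $\bm\ell$ and all $r\ge2$, we have $E(r,\bm\ell)\ge c\,(r\log r)^{-s/N}$.
\item If $\bm\ell\ge\bm q$ and $s<(N+3)/2$, then $E(r,\bm\ell)\le Cr^{-s/N}$, and a single layer attains this bound.
\end{enumerate}
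\end{theorem}

The choice $\bm q=\bm n$ always meets the divisibility condition, and the values $s=1,2$ are always allowed in (3). Part (3) follows directly from a known result on shallow networks. The content of the theorem is in (1) and (2).

With $L^p(K)$ in place of $C(K)$, the error $E(r,\bm\ell)$ would vanish for all $r\ge1$ and $\bm\ell\ge\bm2$, by \cite{lls}. For a concrete contrast, take $256\times256$ images. No stack of $3\times3$ layers of the above kind comes closer than $1/24$ to the four-tap filter $F^*$. Such stacks do converge to $F^*$ in $L^p$, so their Lipschitz constants must tend to infinity as they do.

\subsection{Comparison with previous work}
The closest results fall into three groups.
\begin{itemize}
\item[-] \emph{Positive results.} Besides the $L^p$ theory of \cite{lls}, uniform approximation with small kernels is known for zero-padded networks that carry additional channels from layer to layer \cite{hwang,stier}. Cai and Tai \cite{caitai} need no additional channels for zero-padded flows, but their uniform targets are diffeomorphisms.
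\item[-] \emph{Obstructions for narrow networks.} These use unbounded level sets \cite{hanin,johnson}, injectivity or approximation by injections \cite{dupont,kim}, or linking under monotone activations \cite{ren}; see also \cite{kuehn} for narrow ResNets. They exploit properties that general layers with window $\bm\ell$ do not have. For fully connected ResNets from $\R^N$ to $\R^N$, Zhou, Zhou and Yang \cite{zzy} place the state dimension needed for uniform universality between $N$ and $2N$, and give no lower bound on the error at dimension $N$.
\item[-] \emph{Lower bounds on rates.} The bound $(r\log r)^{-s/N}$ is known for \emph{one} hidden layer \cite{maiorov,yang}. For deep networks, the same method gives bounds that tend to zero with the depth \cite{yarotsky}. Part (2) gives the shallow bound at all depths.
\end{itemize}
Part (1) has an analogue over finite alphabets: cellular automata on a finite group are not generated by those with small memory sets \cite{castillo}. That is a combinatorial statement about exact composition, and it does not imply a statement about approximation with real pixel values.

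Our proofs borrow several classical ideas. The use of Borsuk's theorem for mappings with small fibers is modeled on the standard proof of invariance of domain \cite{deimling}, and the study of such mappings goes back at least to \cite{eilenberg}. The last step in the proof of (1) is a level set argument in the spirit of \cite{hanin,johnson}. The proof of (2) uses continuation by degree as in \cite{browder}, and the counting of sign patterns as in \cite{warren,goldberg}. What we add is a way to make these tools act on a single layer of an arbitrarily deep network.

\subsection{The gluing approach}
Theorem \ref{thm:main} rests on two statements about compositions of self-mappings of $\R^N$, in which symmetry plays no role. A \emph{block of width $w$} is a mapping of $\R^N$ of the form
\[
L(x)=Ax+V\sigma(Wx+b),\qquad A\in\R^{N\times N},\ V\in\R^{N\times w},\ W\in\R^{w\times N},\ b\in\R^w,
\]
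with $\sigma$ the ReLU.

\begin{proposition}[Kernel Obstruction]\label{prop:kernel}
Let $N\ge2$ and $F_0(x)=(1-|x|)x$. Let $L_1,\dots,L_M:\R^N\to\R^N$ be continuous. Suppose that each $L_j$ is injective, or has a coordinate function that does not depend on one of the variables. Then
\[
\|F_0-L_M\circ\cdots\circ L_1\|_{C(B(0,1))}\ge1/24.
\]
\end{proposition}

\begin{proposition}[Channel Obstruction]\label{prop:channel}
Let $N\ge2$. For each $w\ge2$ there are a positive integer $k\le C_N(w\log w)^{1/N}$ and a function $f\in C^\infty(\R^{N-1}\times\R)$ with the following properties. The function $f$ and its derivatives of each order are bounded independently of $w$. The mapping $F(u,t)=(u,f(u,t))$ satisfies
\[
\|F-L_M\circ\cdots\circ L_1\|_{C(B(0,k))}\ge1/24
\]
whenever each $L_j:\R^N\to\R^N$ is a continuous injection or a block of width $w$.
\end{proposition}

Section \ref{sec:gluing} develops the gluing principle behind both propositions, and Section \ref{sec:necessity} proves them. We first deduce the theorem.

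\begin{proof}[Proof of Theorem \ref{thm:main}]
An equivariant mapping preserves the subspace of images fixed by any given set of shifts. We use this in (1) and (2).

(1) Consider the images that have period $q_\nu$ in direction $\nu$ and are constant in the other directions. They form a subspace isometric to $\R^{q_\nu}$, on which $F^*$ is $F_0$. On this subspace, coordinate $0$ of a mapping with window $\bm\ell$ does not depend on $x_{q_\nu-1}$. So Proposition \ref{prop:kernel} gives the bound $1/24$.

Next choose $h\in C_c^\infty(\R^N)$ with $\|F_h-F^*\|_{C(K)}\le1/48$, and $\lambda>0$ with $\lambda h\in\Hcal^s$. Multiplication by $1/\lambda$ has window $\bm\ell$, hence $E(r,\bm\ell)\ge\lambda/48$.

(2) Identify the $\bm q$-periodic images with $\R^N$. There each layer is a block of width $w=rN$, and $[F_h(x)]_{\bm i}=h(\trans_{\bm i}x)$. Fix $x^*\in(-1,1)^N$ with distinct entries. Fix $\rho\in(0,1)$ such that the $N$ shifts of $B(x^*,2\rho)$ are disjoint and lie in $B(0,1)$. Let $\zeta$ be a smooth cutoff, equal to $1$ on $B(x^*,\rho)$ and supported in $B(x^*,2\rho)$.

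Take $k$ and $F$ from Proposition \ref{prop:channel}, put $\delta=\rho/k$, and for $\lambda>0$ define
\[
\Lambda(x)=x^*+\delta x,\qquad \Lambda'(u,z)=\lambda(\delta u,\delta^sz),\qquad
\widetilde F=\zeta\cdot(\Lambda'\circ F\circ\Lambda^{-1}).
\]
The first $N-1$ coordinates of $\widetilde F$ are those of $\lambda\zeta(x)(x-x^*)$, and the last is $\lambda\zeta(x)\delta^sf((x-x^*)/\delta)$. So for some $\lambda$ independent of $r$, all coordinates of $\widetilde F$ lie in $\Hcal^s$.

The sum of $\trans_{\bm k}\circ\widetilde F\circ\trans_{-\bm k}$ over the $N$ shifts is equivariant, and its terms have disjoint supports. Its coordinate $\bm0$ is therefore a function $h\in\Hcal^s$, and $F_h=\widetilde F$ on $B(x^*,2\rho)$. Suppose that $\|F_h-\Phi\|_{C(K)}<\lambda\delta^s/24$ for some $\Phi\in\Ncal_{r,\bm\ell}$. Since $\delta^s\le\delta$, we get
\[
\|F-(\Lambda')^{-1}\circ\Phi\circ\Lambda\|_{C(B(0,k))}<1/24,
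\]
which contradicts Proposition \ref{prop:channel}. Thus $E(r,\bm\ell)\ge\lambda\delta^s/24\ge c(r\log r)^{-s/N}$.

(3) By \cite[Corollary 2.4]{yang}, if $s<(N+3)/2$, every function in the unit ball of $C^{s-1,1}$ is approximated uniformly on the Euclidean unit ball of $\R^N$, with error $O(r^{-s/N})$, by a linear combination of $r$ ReLU neurons. Rescaling gives the same for $h\in\Hcal^s$ on $[-1,1]^N$. Using the weight vectors of these neurons as kernels gives the required element of $\Fcal_{r,\bm q}\subset\Fcal_{r,\bm\ell}$.
\end{proof}

\begin{remark}
The proofs of (1) and (2) are unchanged if arbitrary continuous equivariant injections are inserted between the layers, for example the flow maps used in \cite{lls}. The rescaling in (2) also gives the lower bound $c(w\log w)^{-s/N}$ for fully connected ReLU ResNets on $\R^N$ with $w$ neurons per block and any number of blocks.
\end{remark}

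\subsection{Uniform universal approximation property}
We can now say exactly which kernel sizes are universal when the channel number is free. The proof also shows that the obstruction is not confined to periodic images.

\begin{corollary}\label{cor:uap}
Let $\sigma$ be any continuous non-polynomial activation. In the space of continuous shift equivariant mappings $K\to\X$ with the uniform norm, $\Ncal_{\infty,\bm\ell}$ is dense if $\bm\ell=\bm n$, and nowhere dense otherwise.
\end{corollary}

\begin{proof}
Networks with one hidden layer and activation $\sigma$ are dense in the continuous functions on $K$ \cite{leshno}. As in (3), single layers are therefore dense if $\bm\ell=\bm n$.

Let $\bm\ell\ne\bm n$, let $F$ be continuous and equivariant, and let $x^*\in\inte K$ have distinct entries. For small $\rho$, replace $F$ on $B(x^*,\rho)$ by $F(x^*)+\rho F_0((x-x^*)/\rho)$. Interpolate with $F$ by a cutoff inside $B(x^*,2\rho)$, and copy the change equivariantly to the shifted balls. The new mapping tends to $F$ uniformly as $\rho\to0$. Its distance from $\Ncal_{\infty,\bm\ell}$ is at least $\rho/24$, by Proposition \ref{prop:kernel} on $\X$ with affine bijections as first and last layers.
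\end{proof}

\section{Gluing Results}\label{sec:gluing}

We use the standard properties of the Brouwer degree \cite[Chapter 1]{deimling}. Among them is Borsuk's theorem: an odd continuous mapping $B(0,1)\to\R^N$ with no zero on the boundary has odd degree at $0$.

\begin{lemma}\label{lem:borsuk}
Let $D\subset\R^N$ be compact and convex, $a\in\inte D$, and $G:D\to\R^N$ continuous. Suppose that $G(x)\ne G(y)$ whenever $x\in\partial D$, $y\in D$, and $a$ lies on the segment $[x,y]$. Then $\deg(G,\inte D,G(a))$ is odd, and $G(D)$ contains the component of $G(a)$ in $\R^N\setminus G(\partial D)$.
\end{lemma}

\begin{proof}
Let $g:B(0,1)\to D$ be the homeomorphism that maps each radius linearly onto the segment from $a$ to $\partial D$ with the same direction. By assumption, the homotopy
\[
G(g(v))-G(g(-\tau v)),\qquad 0\le\tau\le1,
\]
has no zero with $|v|=1$. It joins $G\circ g-G(a)$ to an odd mapping, which proves the first claim. The second follows because the degree is constant on the components of $\R^N\setminus G(\partial D)$, and a value of nonzero degree is attained.
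\end{proof}

From now on $\eta=1/12$. Fix a compact set $Q\subset\R^N$ and a continuous target $F:Q\to\R^N$.

\begin{definition}[Compatibility and Sheets]
A continuous $G:Q\to\R^N$ is compatible if $G(x)=G(y)$ implies $|F(x)-F(y)|<\eta$. A sheet is a compact set $S\subset Q$ on which $F$ is injective. A set $Y\subset Q$ lies over the sheet $S$ if $B(F(y),2\eta)\subset F(S)$ for all $y\in Y$.
\end{definition}

\begin{lemma}[All or Nothing]\label{lem:glue}
Let $Y$ be connected and lie over a sheet $S$, and let $G$ be compatible. Then either $G(Y)\cap G(S)=\emptyset$ or $G(Y)\subset\inte G(S)$.
\end{lemma}

\begin{proof}
The inverse $\psi:F(S)\to S$ of $F|_S$ is continuous. Suppose that $G(y)=G(\psi(\xi))$ with $y\in Y$ and $\xi\in F(S)$. Then $|\xi-F(y)|<\eta$, so $B(\xi,\eta)\subset F(S)$. By compatibility, $G\circ\psi$ separates any two points at distance at least $\eta$. Lemma \ref{lem:borsuk} on $B(\xi,\eta)$ with center $\xi$ gives $G(y)\in\inte G(S)$. Hence $\{y\in Y:G(y)\in G(S)\}$ is both open and closed in $Y$.
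\end{proof}

\begin{lemma}[Critical Layer]\label{lem:critical}
Let $Y$ be nonempty and connected, lie over a sheet $S$, and be disjoint from $S$. Let $L_1,\dots,L_M:\R^N\to\R^N$ be continuous, and suppose that $\Phi=L_M\circ\cdots\circ L_1$ satisfies $\|F-\Phi\|_{C(Q)}<1/24$. Then there is a layer $L=L_j$ such that $G=L_{j-1}\circ\cdots\circ L_1$ and $G'=L\circ G$ are compatible, and
\begin{equation}\label{eq:critical}
G(Y)\cap G(S)=\emptyset,\qquad G'(Y)\subset\inte G'(S).
\end{equation}
In particular, $L$ is not injective.
\end{lemma}

\begin{proof}
If a partial composition identifies $x$ and $y$, then so does $\Phi$, and $|F(x)-F(y)|<\eta$. So all partial compositions are compatible, and Lemma \ref{lem:glue} applies to each. The identity satisfies its first alternative. It remains to show that $\Phi$ satisfies the second.

Let $y\in Y$ and $\psi=(F|_S)^{-1}$. The ball $B(\Phi(y),\eta/2)$ lies in $F(S)$ and is mapped into itself by $\xi\mapsto\Phi(y)+\xi-\Phi(\psi(\xi))$. Brouwer's theorem gives a fixed point, so $\Phi(y)\in\Phi(S)$.
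\end{proof}

\section{Necessity Results}\label{sec:necessity}

\subsection{Necessity of the kernel size requirement}
The mapping $F_0$ turns the outer part of a ball back onto its inner part. The critical layer must therefore move a closed surface into the image of a region that the surface enclosed before.

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
Take $Q=B(0,1)$ and $F=F_0$. The set $S=B(0,1/2)$ is a sheet with $F(S)=B(0,1/4)$. Choose $\rho\in(1/2,1)$ with $\rho(1-\rho)=\eta$, and put $D=B(0,\rho)$ and $Y=\partial D$. The set $Y$ is connected because $N\ge2$. It lies over $S$ because $|F|=\eta$ on $Y$ and $3\eta=1/4$.

Suppose that the error is less than $1/24$, and take $L,G,G'$ from Lemma \ref{lem:critical}. For $x\in Y$ and $0\le\tau\le1$,
\[
|F(x)-F(-\tau x)|=|F(x)|+|F(\tau x)|\ge\eta,
\]
so $G(x)\ne G(-\tau x)$. By Lemma \ref{lem:borsuk}, the component $\Omega$ of $G(0)$ in $\R^N\setminus G(Y)$ is bounded. The set $G(S)$ is connected and misses $G(Y)$, so it lies in $\Omega$.

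Since $L$ is not injective, some coordinate $[L]_i$ is constant along the lines in some direction $e$. Let $a$ maximize $[G']_i$ on $S$. The line $G(a)+\R e$ leaves $\Omega$, so it contains a point $G(y)$ with $y\in Y$. Then
\[
[G'(y)]_i=[G'(a)]_i=\max_S\,[G']_i.
\]
This is impossible, since $G'(y)$ is an interior point of $G'(S)$.
\end{proof}

\subsection{Necessity of the channel number requirement}
The parameters of the whole network cannot be counted, but those of the critical layer can. The difficulty is that the other layers change coordinates before and after it in an unknown way. We therefore store information in a form that does not depend on coordinates. For $L:\R^N\to\R^N$, let
\[
\Delta_L=\{(p,p')\in\R^N\times\R^N:L(p)=L(p')\},\qquad \pi(p,p')=p.
\]

\begin{definition}[Displayed Matrix]
A mapping $L$ displays a $0$--$1$ matrix $\beta$ if there are connected components $\Gamma_i$ of $\Delta_L$, one for each row, and points $p_j\in\R^N$, one for each column, such that $\beta_{ij}=1$ if and only if $p_j\in\pi(\Gamma_i)$.
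\end{definition}

\begin{lemma}\label{lem:count}
If $L$ is a block of width $w$, then $\Delta_L$ has at most $(w+1)^{2N}$ components. The number of $m\times m'$ matrices displayed by blocks of width $w$ is at most $(w+m')^{C(w+m+m')}$, where $C$ depends only on $N$.
\end{lemma}

\begin{proof}
For $\alpha\subset\{1,\dots,w\}$, let $R_\alpha$ be the set of $x$ for which the entries of $Wx+b$ are positive on $\alpha$ and nonpositive elsewhere. By the usual bound for hyperplane arrangements, at most $\sum_{j\le N}\binom wj\le(w+1)^N$ of these sets are nonempty. Let $R'_\alpha$ be defined in the same way with weak inequalities. On $R'_\alpha$, the block equals an affine mapping $L_\alpha$ whose coefficients are polynomials of degree at most $2$ in $(A,V,W,b)$. We call the sets
\[
\{(p,p')\in R'_\alpha\times R'_{\alpha'}:L_\alpha(p)=L_{\alpha'}(p')\},\qquad R_\alpha,R_{\alpha'}\ne\emptyset,
\]
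\emph{pieces}. They are closed and convex, and their union is $\Delta_L$. So the components of $\Delta_L$ correspond to the components of the intersection graph of the nonempty pieces. This proves the first claim.

Now regard $A,V,W,b,p_1,\dots,p_{m'}$ as $P\le C(w+m')$ real parameters. A displayed matrix is determined by the choice of $m$ components, together with the answers to three questions:
\begin{enumerate}
\item[(i)] Which sets $R_\alpha$ are nonempty?
\item[(ii)] Which pieces are nonempty, and which pairs of pieces meet?
\item[(iii)] For each $j$, which pieces meet $\{p_j\}\times\R^N$?
\end{enumerate}

Consider any fixed list of $\mu\ge2$ strict or weak linear inequalities in at most $2N$ unknowns, whose coefficients have degree at most $2$ in the parameters. By Helly's theorem, the collection of its solvable sublists is determined by those with at most $2N+1$ members. By the Tarski--Seidenberg theorem, solvability of such a short sublist is decided by the signs of at most $C$ polynomials of degree at most $C$ in the parameters. Finally, $\mu'$ polynomials of degree at most $D$ in $P$ variables have at most $(8eD\mu')^P$ sign vectors in $\{-,0,+\}^{\mu'}$ \cite{warren,goldberg}. So the collection of solvable sublists takes at most $\mu^{CP}$ values as the parameters vary.

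Question (i) concerns a list with $\mu=2w$. Once its answer is fixed, (ii) and (iii) concern a fixed list with $\mu\le4w+2N(w+1)^{2N}+2Nm'$. Hence there are at most $(w+m')^{C(w+m')}$ possible sets of answers. Each leaves at most $(w+1)^{2Nm}$ choices of components.
\end{proof}

\subsubsection*{The targets}
For each $m\times m^{N-1}$ matrix $\beta$ we build a target $(u,f(u,t))$ whose critical layer must display $\beta$. We first describe the idea.

As a function of $t$, $f$ oscillates. It has one distinguished minimum, the \emph{trough}, then $m$ distinguished maxima, the \emph{crests}, and finally a long rising branch. Crest $i$ is raised near $u=j$ exactly when $\beta_{ij}=1$. Along a wall surrounding all the points $j$, the trough is lifted above the crests. The overlap of the trough with a crest is then compact, and it yields a component of $\Delta_L$ that records one row of $\beta$. Outside the wall, further bumps prevent the network from folding the trough or a crest before the critical layer.

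To be precise, let $m\ge1$ and $k=2m+4$, and put
\[
I_+=\{4,6,\dots,2m+2\},\qquad I=\{1\}\cup I_+,\qquad J=\{1,\dots,m\}^{N-1}.
\]
Let $\beta\in\{0,1\}^{I_+\times J}$. In $\R^{N-1}$, set
\[
U=B(0,k),\quad U'=B(0,k-\tfrac12),\quad U_0=[-1,m+2]^{N-1},\quad z_i=(-1-i,0,\dots,0)\quad(i\in I).
\]
Fix smooth functions $\chi,\omega,\theta$ with values in $[0,1]$, whose derivatives are bounded independently of $m$, as follows:
\begin{itemize}
\item[-] $\chi(u)=1$ for $|u|\le1/4$, and $\chi(u)=0$ for $|u|\ge1/2$;
\item[-] $\omega(u)=1$ within distance $1/4$ of $\partial U_0$, and $\omega(u)=0$ at distance $1/2$ or more;
\item[-] $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $\theta$ is strictly increasing on $[0,1]$.
\end{itemize}
For $0\le i\le k$, let $\gamma_i=1$ if $i\in I$, $\gamma_i=6$ if $i\in\{k-1,k\}$, and $\gamma_i=4$ otherwise. Define
\[
a_i(u)=(-1)^i\Big(\gamma_i+(7-\gamma_i)\sum_{l\in I\cap\{i,i+1\}}\chi(u-z_l)\Big)+
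\begin{cases}
3\omega(u),&i=1,\\
2\sum_{j\in J}\beta_{ij}\chi(u-j),&i\in I_+,\\
0,&\text{otherwise},
\end{cases}
\]
and
\[
f(u,t)=a_0(u)+\sum_{i=1}^k\theta(t-i+1)\big(a_i(u)-a_{i-1}(u)\big),\qquad F_\beta(u,t)=(u,f(u,t)).
\]
At each $u$, at most one of the numbers $\omega(u)$, $\chi(u-j)$, $\chi(u-z_l)$ is nonzero. For $t\in[i-1,i]$ the sum defining $f$ telescopes, and $f(u,\cdot)$ moves strictly monotonically from $a_{i-1}(u)$ to $a_i(u)$, upward if $i$ is even and downward if $i$ is odd. It follows that $f$ and its derivatives of each order are bounded independently of $m$ and $\beta$.

We work on $Q=U\times[0,k]$ and write $u(x)$ for the first $N-1$ coordinates of $x$. For $1\le i\le k$, the set $S_i=U\times[i-1,i]$ is a sheet of $F_\beta$, and we let $\psi_i$ be the inverse of $F_\beta|_{S_i}$. The following facts are read off from the definition.
\begin{enumerate}
\item[(a)] $F_\beta(S_k)=U\times[-6,6]$.
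\item[(b)] For $i\in I$ and all $u$, we have $(-1)^ia_i(u)\ge-2$ and $(-1)^ia_{i\pm1}(u)\le-4$.
\item[(c)] If $i\in I$ and $|u-z_i|\le1/4$, then $a_l(u)=7(-1)^l$ for $l\in\{i-1,i\}$, and $|a_l(u)|\le6$ for all other $l$.
\item[(d)] Within distance $1/2$ of $U_0$, we have $a_1=-1+3\omega$, and $a_i=1+2\sum_j\beta_{ij}\chi(\cdot-j)$ for $i\in I_+$.
\end{enumerate}

\begin{lemma}\label{lem:display}
Suppose that $\|F_\beta-L_M\circ\cdots\circ L_1\|_{C(Q)}<1/24$, where each layer is a continuous injection or a block of width $w$. Then one of the blocks displays $\beta$.
\end{lemma}

\begin{proof}
Write $F=F_\beta$.

\medskip\noindent\textbf{Step 1.} We locate the critical layer. Let
\[
Y=\{(u,t)\in U'\times[0,k-1]:|f(u,t)|\le5\}.
\]
By (a), $Y$ lies over $S_k$ and is disjoint from it.

For $1\le i\le k-1$, the set $F(Y\cap S_i)$ meets each vertical line over $U'$ in an interval. All these intervals contain the height $3$ if $i\le2$, and the height $0$ if $i\ge3$. So $Y\cap S_i$ is connected. For $i\le k-2$, the point $(0,i)$ belongs to $Y\cap S_i\cap S_{i+1}$, since $|a_i(0)|=\gamma_i\le4$. Hence $Y$ is connected.

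Take $L,G,G'$ from Lemma \ref{lem:critical} with $S=S_k$. Since $L$ is not injective, it is a block.

\medskip\noindent\textbf{Step 2.} We show that $G$ has not yet folded the trough or any crest. For $i\in I$, let
\[
D_i=U\times[i-1,i+1],\qquad Z_i=\{x\in D_i:u(x)\in U',\ (-1)^if(x)\ge-7/2\}.
\]
We claim that
\begin{equation}\label{eq:open}
G(Z_i)\subset\inte G(D_i).
\end{equation}
By (b), $Z_i$ meets each vertical line over $U'$ in an interval containing $t=i$, so $Z_i$ is connected. Also by (b), the sets $F(Z_i)$ and $F(\partial D_i)$ are at distance at least $1/2$, so $G(Z_i)$ misses $G(\partial D_i)$. It is therefore enough to check the hypothesis of Lemma \ref{lem:borsuk} on $D_i$ at the point $a=(z_i,i)\in Z_i$.

Suppose that $x\in\partial D_i$, $y\in D_i$, $a\in[x,y]$ and $G(x)=G(y)$. Then $|u(x)-u(y)|<\eta$, so $u(x)$ and $u(y)$ are both within $\eta$ of $z_i$. Thus $x$ lies on one of the faces $t=i\pm1$.

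If $x$ lies on the face $t=i-1$, then $y\in S_{i+1}$. By (c), $(-1)^if(x)=-7$ and $(-1)^if(y)\ge-6$, which contradicts compatibility.

So $x=(u,i+1)$ and $y\in S_i$. By (c) and $3\eta=1/4$, the segment $\{u\}\times[i+1,k]$ lies over $S_i$. Its image under $G$ meets $G(S_i)$, hence is contained in $G(S_i)$ by Lemma \ref{lem:glue}. The segment contains $x'=\psi_k(u,0)$, so $G(x')=G(y')$ for some $y'\in S_i$. Then $|F(y')-(u,0)|<\eta$, which gives $y'\in Y$. This contradicts $G(Y)\cap G(S_k)=\emptyset$ and proves \eqref{eq:open}.

\medskip\noindent\textbf{Step 3.} We isolate a part of $\Delta_L$ for each crest. For $i\in I_+$, let
\[
\Sigma_i=\{(x,y)\in D_1\times D_i:u(x)\in U_0,\ G'(x)=G'(y)\},\qquad \Delta_i=(G\times G)(\Sigma_i).
\]
The set $\Delta_i$ is a compact subset of $\Delta_L$. We claim that it is also open in $\Delta_L$.

Let $(x,y)\in\Sigma_i$, so that $|F(x)-F(y)|<\eta$. By (d), $f(x)\ge-1$ and $f(y)\le3$. Hence $f(x)<3+\eta$ and $f(y)>-1-\eta$, so $x\in Z_1$ and $y\in Z_i$. Moreover, $u(x)$ is at distance more than $1/4$ from $\partial U_0$, since otherwise (d) would give $f(x)\ge2$ and $f(y)\le1$. By compatibility, $G(x)$ lies outside the compact set
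\[
G\big(\{x'\in D_1:u(x')\notin\inte U_0\}\big).
\]

Now let $(p,p')\in\Delta_L$ be sufficiently close to $(G(x),G(y))$. By \eqref{eq:open}, $p=G(x')$ and $p'=G(y')$ with $x'\in D_1$ and $y'\in D_i$. By the last observation, $u(x')\in U_0$. Finally, $G'(x')=L(p)=L(p')=G'(y')$. Thus $(p,p')\in\Delta_i$, which proves the claim.

It follows that $\Delta_i$ is a union of components of $\Delta_L$. There are finitely many of them, by Lemma \ref{lem:count}.

\medskip\noindent\textbf{Step 4.} We read off the zeros of $\beta$. For $j\in J$, put $x_j=\psi_1(j,2)$ and $p_j=G(x_j)$. If $p_j\in\pi(\Delta_i)$, then $G'(x_j)=G'(y)$ for some $y\in D_i$. So $|F(y)-(j,2)|<\eta$, and (d) gives
\[
2-\eta<f(y)\le a_i(u(y))=1+2\beta_{ij}.
\]
Thus $p_j\notin\pi(\Delta_i)$ whenever $\beta_{ij}=0$.

\medskip\noindent\textbf{Step 5.} It remains to find, for each $i\in I_+$, a single component $\Gamma_i\subset\Delta_i$ such that $p_j\in\pi(\Gamma_i)$ whenever $\beta_{ij}=1$. Consider the compact, path-connected set
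\[
T=\big([1,m]^{N-1}\times\{0\}\big)\cup\bigcup_{j:\,\beta_{ij}=1}\big(\{j\}\times[0,2]\big).
\]
By (a), (b) and (d), the set $T+B(0,3\eta)$ is contained in each of $F(S_1)$, $F(S_i)$ and $F(S_k)$. In particular, the connected set $X=\psi_k(T+B(0,\eta))$ lies over $S_i$.

Both $\psi_1(T)$ and $\psi_i(T)$ lie in $Y$. By \eqref{eq:critical} and compatibility, $G'$ maps both of them into $G'(X)$. So $G'(X)$ meets $G'(S_i)$, and Lemma \ref{lem:glue} gives
\begin{equation}\label{eq:transfer}
G'(\psi_1(T))\subset G'(X)\subset G'(S_i).
\end{equation}

Put $B=B(0,3\eta)$ and
\[
H(\xi,v)=G'(\psi_i(\xi+v))-G'(\psi_1(\xi)),\qquad(\xi,v)\in T\times B.
\]
By compatibility, every zero of $H$ has $|v|<\eta$. By \eqref{eq:transfer} and compatibility, $H(\xi,\cdot)$ has a zero $v_0$ for each $\xi\in T$. The mapping $H(\xi,\cdot)$ separates points at distance at least $\eta$. So Lemma \ref{lem:borsuk}, with center $v_0$, shows that $\deg(H(\xi,\cdot),\inte B,0)$ is odd.

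The continuous mapping
\[
(\xi,v)\mapsto\big(G(\psi_1(\xi)),\,G(\psi_i(\xi+v))\big)
\]
sends the zero set of $H$ into $\Delta_i$. The preimages of the components $\Gamma$ of $\Delta_i$ split this zero set into finitely many disjoint compact sets. Choose disjoint open neighborhoods $O_\Gamma$ of these sets in $T\times\inte B$. Let $d_\Gamma(\xi)$ be the degree at $0$ of $H(\xi,\cdot)$ on the slice $\{v:(\xi,v)\in O_\Gamma\}$.

There are no zeros of $H$ on the relative boundary of $O_\Gamma$ in $T\times B$. By excision and homotopy invariance, $d_\Gamma$ is locally constant, hence constant on $T$. By additivity, $\sum_\Gamma d_\Gamma$ is odd. So $d_{\Gamma_i}\ne0$ for some component $\Gamma_i$, and then $G(\psi_1(\xi))\in\pi(\Gamma_i)$ for all $\xi\in T$. Taking $\xi=(j,2)$ with $\beta_{ij}=1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:channel}]
There are $2^{m^N}$ matrices $\beta\in\{0,1\}^{I_+\times J}$. If blocks of width $w$ display all of them, then Lemma \ref{lem:count} with $m'=m^{N-1}\ge m$ gives
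\begin{equation}\label{eq:count}
m^N\le C(w+m^{N-1})\log(w+m).
\end{equation}
Take $m=\lceil C_1(w\log w)^{1/N}\rceil$ with $C_1\ge3$. Then $C_1\le m\le2C_1w$ and $w\le m^N$. Therefore
\[
w\log(w+m)\le C\,\frac{\log C_1}{C_1^N}\,m^N,\qquad
m^{N-1}\log(w+m)\le C\,\frac{\log C_1}{C_1}\,m^N.
\]
So \eqref{eq:count} fails when $C_1$ is large enough in terms of $N$, and some $\beta$ is displayed by no block of width $w$. By Lemma \ref{lem:display} and $Q\subset B(0,k)$, the mapping $F=F_\beta$ with $k=2m+4$ has the required properties.
\end{proof}

\section{Conclusion}

We studied how far depth can replace the size of the layers in the equivariant networks of \cite{lls} when the error is measured uniformly. For targets whose window divides the image size, the worst-case error at unlimited depth behaves like that of one layer. It is bounded away from zero if the kernel does not contain the window. Otherwise it has order $r^{-s/N}$ up to a logarithm, for $s<(N+3)/2$. Thus the constant kernel size and channel number of the $L^p$ theory depend on tolerating a small set of badly approximated images.

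Several questions remain open. The logarithmic gap between (2) and (3) is already present for one layer \cite{yang}. For $s\ge(N+3)/2$ our lower bound still holds, but we have no matching upper bound. We do not know the answer for local targets whose window does not divide the image size. Finally, the gluing argument needs the output to have the same dimension as the state. It therefore does not cover networks that carry additional channels between layers, nor the shift invariant networks that end in a pooling operator.

\end{document}
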